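\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}

\title{Asymptotically Exact Interferometric Inversion of Spread Signals\\ from a Single Gaussian-Coded Cross-Correlation Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interferometric inversion asks for a signal $x\in\C^N$ given only products of the outputs of two linear receivers. Determining a generic signal takes at least $N$ such complex measurements. We study a Fourier model that has exactly this many. Each receiver multiplies $x$ by its own known complex Gaussian mask and takes a discrete Fourier transform, and only the $N$ cross-correlations are recorded. We prove that these noiseless data suffice to recover any fixed signal with peak-to-average ratio $N^{o(1)}$, up to a global phase and to any prescribed relative accuracy, with probability tending to one as $N\to\infty$. For a fixed accuracy the algorithm takes $\mathcal O(N\log^2N)$ operations. If $\epsilon N$ dense Gaussian cross-correlations of the two masked fields are added, recovery becomes exact with probability at least $1-\epsilon$ for large $N$. The algorithm is expectation propagation with a spectral initialization. We prove its state evolution for the Fourier model by a Wiener chaos argument. The two halves of the iteration turn out to be governed by the same scalar function, so that Jensen's inequality rules out every fixed point with nonzero error.
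\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{interferometric inversion}, two receivers sense an unknown $x\in\C^N$ through sampling vectors $a_m$ and $b_m$, and only the products
\begin{equation}\label{eq:general}
d_m=(a_m^Hx)\,\overline{(b_m^Hx)},\qquad m=1,\dots,M,
\end{equation}
are kept. Such data are used in passive radar and other wave-based imaging, because a phase common to both receivers cancels \cite{YY,DJ}. Phase retrieval is the case $a_m=b_m$.

Yonel and Yazici \cite{YY} introduced Generalized Wirtinger Flow (GWF) for \eqref{eq:general}. Their aim was provable inversion without lifting, for structured forward models, from few measurements. Their analysis of dense Gaussian sampling uses $\mathcal O(N\log N)$ measurements. Their experiments succeed from $M=2.3N$ to $3N$ on, depending on the accuracy required, and they observe that this is less oversampling than phase retrieval needs. This raises the question of how much oversampling cross-correlations need, and whether the answer survives when dense Gaussian vectors are replaced by Fourier transforms. Counting parameters shows that $M<N$ cannot determine a generic signal.

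We show that asymptotically exact inversion needs no oversampling at all. Our model is the interferometric version of a single coded diffraction pattern,
\begin{equation}\label{eq:intro}
d=U(D_1\circ x)\circ\overline{U(D_2\circ x)}\ \in\C^N .
\end{equation}
Here $U$ is the unitary discrete Fourier transform, $D_1,D_2$ are known independent complex Gaussian masks, and $\circ$ is the entrywise product. There is no reference signal and no zero padding, and no auto-correlations are recorded. We prove two results for noiseless data and any fixed signal with peak-to-average ratio $N^{o(1)}$.

\emph{i}) With probability tending to one, the $N$ numbers \eqref{eq:intro} determine $x$ to any prescribed relative accuracy, up to a global phase, by means of $\mathcal O(\log N)$ fast Fourier transforms (Theorem~\ref{thm:main}).

\emph{ii}) With $\epsilon N$ further dense Gaussian cross-correlations of the two masked fields, a local refinement converges geometrically to the exact solution, with probability at least $1-\epsilon$ for large $N$ (Theorem~\ref{thm:exact}).

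To our knowledge this is the first proof that an efficient algorithm inverts a randomly coded Fourier quadratic model at its parameter count. For comparison, the general guarantees for coded diffraction patterns use a number of masks that grows with $N$ \cite{CLS2,GKK,CJWX}. Even for Gaussian or Haar sampling, message passing for complex phase retrieval is predicted to fail at the parameter count \cite{MLKZ}.

Section~\ref{sec:problem} sets up the model and reviews earlier work. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:proofs} derives them from six lemmas. Section~\ref{sec:conc} concludes. The lemmas are proved in Appendices~\ref{app:A}--\ref{app:C}.

\section{Problem Formulation and Prior Art}\label{sec:problem}

\subsection{The Coded Cross-Correlation Model}

Pixels $j$ and frequencies $m$ range over a product of at most three cyclic groups, of total size $N$. Signals, images and volumes are thus all covered. A \emph{field} assigns a vector in $\C^2$, with one component per receiver, to each pixel or to each frequency. The transform $U$ acts on each component. We write $|\cdot|$ for the norm in $\C^2$ and $\|\cdot\|$ for the $\ell_2$ norm.

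The mask values $D_j=(D_{1j},D_{2j})^T$ are i.i.d.\ $\mathcal{CN}(0,I_2)$. We put
\begin{equation}\label{eq:model}
\rho_j=|D_j|^2,\qquad s_j=x_jD_j,\qquad z=Us,\qquad d_m=z_{1m}\overline{z_{2m}} .
\end{equation}
Errors are measured by $\dist(x',x)=\min_\theta\|x'-e^{\ii\theta}x\|$.

\begin{definition}[Spread Signals]\label{def:spread}
A sequence of nonzero deterministic signals $x\in\C^N$, $N\to\infty$, is \emph{spread} if
\[
K:=\sqrt N\,\|x\|_\infty/\|x\|=N^{o(1)} .
\]
\end{definition}

This allows every image with bounded peak-to-average ratio, as well as a typical realization of Gaussian speckle. No sparsity or statistical model is imposed on $x$.

\subsection{Prior Art}

\emph{Lifting and Wirtinger flow.} Demanet and Jugnon \cite{DJ} analyze convex recovery when the correlated pairs form a connected graph on the linear measurements. In \eqref{eq:model} that graph is a perfect matching. GWF extends Wirtinger flow \cite{CLS1} under a restricted isometry condition on rank-1 positive semi-definite matrices \cite{YY}; see also \cite{YY2}. That route is closed at our sample size. For any model \eqref{eq:general}, the condition forces $M$ to be at least of order $N^2$ (Appendix~\ref{app:rip}; compare \cite{CZ}). In particular, the Gaussian concentration bound of \cite{YY} at $M=\mathcal O(N\log N)$ must be read as a statement about one fixed signal.

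\emph{Coded patterns.} Coded diffraction patterns were analyzed in \cite{CLS2}. The number of masks has since been reduced to $\mathcal O(\log^2N)$ \cite{GKK} and to $\mathcal O(\log N)$, see \cite{CJWX}. Recovery from a single intensity pattern is studied in \cite{Hu}, where unregularized solvers are reported to fail. The data \eqref{eq:intro} are also a blind deconvolution of two factors tied to the same unknown. The guarantees for blind deconvolution in \cite{ARR} use a dense random subspace and polylogarithmic oversampling.

\emph{Message passing.} Our iteration is an instance of expectation propagation \cite{Minka}, also known as orthogonal or vector approximate message passing \cite{MP,RSF,SRF}. Its error follows a scalar recursion, called state evolution, when the sensing matrix is rotationally invariant. For complex phase retrieval, Maillard et al.\ \cite{MLKZ} find from this recursion that recovery needs about $2.027N$ intensities for Gaussian matrices and $2.265N$ for Haar matrices. The parameter count is about $2N$. State evolution has been extended to certain structured matrices in \cite{DB,DLS,WZF}, for a bounded number of iterations. That does not cover an uninformed start, which takes order $\log N$ steps. We prove both the state evolution and the initialization directly for \eqref{eq:model}.

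\section{An Expectation Propagation Framework for Interferometric Inversion}\label{sec:alg}

The field $s$ satisfies one complex equation at each pixel, since $s_j$ is a multiple of $D_j$. Its transform satisfies one at each frequency, namely $z_{1m}\overline{z_{2m}}=d_m$. The algorithm alternates between the two. We first describe it under the normalization $\|x\|^2=N$.

\subsection{The Iterations}

Let $\rho$ have density $\rho e^{-\rho}$ on $(0,\infty)$, which is the law of $\rho_j$. Define the strictly decreasing functions
\[
\varphi(\tau)=\E\frac{\rho}{\rho+\tau},\qquad \vartheta(\tau)=\frac{\varphi(\tau)}{2-\varphi(\tau)},\qquad\tau>0 .
\]
For a noise level $\tau$, set
\begin{equation}\label{eq:SE}
\lambda=\tau\vartheta(\tau),\qquad q=1-\lambda,\qquad \psi=\varphi(\lambda/q),\qquad \tau^+=\frac{\lambda}{\vartheta(\lambda/q)} .
\end{equation}
Lemma~\ref{lem:scalar} shows that $0<\lambda<1$. One iteration maps a pixel field $y$ to $y^+$ by
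\begin{equation}\label{eq:iter}
\omega=U\big(P(D_j)y_j\big)_j,\qquad y^+=U^H\Big(\omega_m+\frac2\psi\,Q(\omega_m,d_m)\Big)_m ,
\end{equation}
where
\[
P(D)=\frac1{2-\varphi(\tau)}\Big(\frac{2DD^H}{|D|^2+\tau}-\varphi(\tau)I\Big),\qquad
Q(\omega,d)=\frac{(\omega_2\delta,\ \omega_1\overline\delta)^T}{|\omega|^2+\lambda},\qquad \delta=d-\omega_1\overline{\omega_2}.
\]
The numerator of $Q$ is the backprojected residual that appears in the GWF gradient. The subtraction in $P$ and the factor $2/\psi$ decorrelate the new error from the old one.

\subsection{The Spectral Initialization}

Define two Hermitian operators on pixel fields,
\[
T=U^H\Big(\bigoplus_m\begin{pmatrix}0&d_m\\ \overline{d_m}&0\end{pmatrix}\Big)U,\qquad W=\bigoplus_j\big(D_jD_j^H-I\big).
\]
Draw an independent field $u\sim\mathcal{CN}(0,I_{2N})$ and put
\begin{equation}\label{eq:init}
k=2\lceil\log_2N\rceil,\qquad Y=(TW)^kT,\qquad y^0=3\sqrt N\,\frac{Yu}{\|Yu\|},\qquad \tau_0=\frac72 .
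\end{equation}
Up to scalar factors, this is the power method for the limit of \eqref{eq:iter} as $\tau\to\infty$. The idea of obtaining a spectral method by linearizing expectation propagation is taken from \cite{MDX}.

\subsection{Refinement with Additional Measurements}\label{sec:refine}

This stage is used only in Theorem~\ref{thm:exact}. Suppose that we also observe
\begin{equation}\label{eq:extra}
d'_m=(a_m^Hs_1)\overline{(b_m^Hs_2)},\qquad m=1,\dots,\lceil\epsilon N\rceil,
\end{equation}
where $s_a=D_a\circ x$ and the $a_m,b_m$ are i.i.d.\ $\mathcal{CN}(0,I/N)$, independent of everything else.

Let $\Mc=\{(h_jD_j)_j:h\in\C^N\}$, with orthogonal projection $\Pi_{\Mc}$. For $w\in\Mc$, let $R(w)$ be the vector of residuals of all the measurements when $w$ replaces $s$. Let $J_w$ be the real-linear derivative of $R$ at $w$, and $J_w^T$ its real adjoint. We take Polyak subgradient steps on $f(w)=\|R(w)\|_1$, as in \cite{DDMP}:
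\begin{equation}\label{eq:polyak}
w_{n+1}=w_n-\frac{f(w_n)}{\|\gamma_n\|^2}\gamma_n,\qquad \gamma_n=\Pi_{\Mc}J_{w_n}^T\sgn R(w_n).
\end{equation}
We set $w_{n+1}=w_n$ if $\gamma_n=0$.

\subsection{Algorithm Summary and Computational Complexity}\label{sec:summary}

\begin{itemize}
\item \textbf{Input:} The masks and $d$. Compute $\kappa=\|d\|/\sqrt N$, and use $d/\kappa$ in place of $d$ in \eqref{eq:iter}.
\item \textbf{Initialization:} Compute $y^0$ by \eqref{eq:init}. This takes $\mathcal O(N\log^2N)$ operations.
\item \textbf{Iterations:} Obtain $(y^{t+1},\tau_{t+1})$ from $(y^t,\tau_t)$ by \eqref{eq:SE} and \eqref{eq:iter}. Each step takes $\mathcal O(N\log N)$ operations. The scalars do not depend on the instance.
\item \textbf{Output:} $\hat x^t_j=\sqrt\kappa\,D_j^Hy^t_j/(\rho_j+\tau_t)$.
\item \textbf{Optional refinement:} Run \eqref{eq:polyak} on the unscaled data from $w_0=\sqrt\kappa\,\Pi_{\Mc}y^t$. Each step takes $\mathcal O(\epsilon N^2+N\log N)$ operations.
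\end{itemize}

\section{Theory of Inversion at the Parameter Count}\label{sec:theory}

\begin{theorem}[Inversion from One Pattern]\label{thm:main}
The numbers $\tau_t$ decrease strictly to $0$. Let $x$ be spread, and let $d\in\C^N$ be the noiseless data \eqref{eq:model}. Then for every fixed $t$, the output of Section~\ref{sec:summary} satisfies
\[
\lim_{N\to\infty}\Pb\big(\dist^2(\hat x^t,x)\le\tau_t\|x\|^2\big)=1 .
\]
The probability is over the masks and $u$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf1}. \end{proof}

\begin{theorem}[Exact Inversion from $(1+\epsilon)N$ Measurements]\label{thm:exact}
For every $\epsilon\in(0,1)$ there are an integer $t$ and a number $c\in(0,1)$ with the following property. Let $x$ be spread, and observe \eqref{eq:model} and \eqref{eq:extra} without noise. For all large $N$, with probability at least $1-\epsilon$, the iterates \eqref{eq:polyak} started at $\sqrt\kappa\,\Pi_{\Mc}y^t$ satisfy
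\[
\dist(w_n,s)\le(1-c)^n\|x\|\qquad\text{for all }n\ge0 .
\]
In particular, $(D_j^Hw_{n,j}/\rho_j)_j$ converges geometrically to $x$, up to a global phase.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf2}. \end{proof}

\begin{remark} We comment on the scope of these results.
\begin{enumerate}
\item The count in Theorem~\ref{thm:exact} is optimal up to the factor $1+\epsilon$. If $M\le N-1$, any map \eqref{eq:general} has locally constant real rank at most $2N-2$ near almost every $x$. Its fiber through such an $x$ has dimension at least two, whereas the global phase accounts for only one. We do not prove a lower bound for approximate recovery.
\item From the $N$ coded measurements alone we prove arbitrarily small error, but not exact recovery. Exactness uses the dense measurements \eqref{eq:extra}.
\item The signal is fixed before the masks are drawn. Both theorems are asymptotic, and we give no rate in $N$.
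\item The law of the masks matters. Gaussian masks make $|D_j|^2$ and $|z_m|^2$ equal in law, which is why a single function $\varphi$ governs both halves of \eqref{eq:iter}.
\end{enumerate}
\end{remark}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:exact}}\label{sec:proofs}

By homogeneity we take $\|x\|^2=N$. Since $|U_{mj}|^2=1/N$, each $z_m$ is then $\mathcal{CN}(0,I_2)$. The letters $c,C$ denote positive constants that do not depend on $N$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

\subsubsection{The Scalar Recursion}

\begin{lemma}\label{lem:scalar}
For every $\tau>0$, the quantities \eqref{eq:SE} satisfy the following.
\begin{enumerate}
\item[(i)] $0<\lambda<1$ and $0<\tau^+<\tau$. Hence $\tau_t\downarrow0$.
\item[(ii)] For $D\sim\mathcal{CN}(0,I_2)$ and $P=P(D)$,
\[
\E P=0,\qquad \E D^HPD=2q,\qquad \E|PD|^2+\tau\,\E\|P\|_F^2=2q .
\]
\item[(iii)] Let $z\sim\mathcal{CN}(0,I_2)$ and $\xi\sim\mathcal{CN}(0,q\lambda I_2)$ be independent. Put $\omega=qz+\xi$ and
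\[
\Phi(z,\xi)=\omega+\tfrac2\psi Q(\omega,z_1\overline{z_2})-z .
\]
Then $\E|\Phi|^2=2\tau^+$, and $\Phi$ is orthogonal to all affine functions of $z,\xi$ and their conjugates.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:scalar}. \end{proof}

\subsubsection{Diffuse Fields}

We use the following standard facts about a Gaussian space \cite[Chapters 2, 3, 5, 7]{Janson}. An element of the $n$th Wiener chaos has the form $I_n(\phi)$ for a symmetric complex $n$-tensor $\phi$, and has second moment $n!\,\|\phi\|^2$. For a general tensor, $I_n$ is applied to its symmetrization. The Wick product is
\[
\wick{I_n(\phi)I_{n'}(\phi')}=I_{n+n'}(\phi\otimes\phi'),
\]
extended linearly. An ordinary product of chaos elements is a sum over all partial pairings of indices of different factors, and each term is the chaos element of the contracted tensor. On polynomials of bounded degree all $L^p$ norms with $p<\infty$ are equivalent, and polynomials are dense in each such $L^p$.

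A \emph{flattening} of a tensor is the matrix obtained by splitting its indices into two nonempty groups.

\begin{definition}[Diffuse Fields]
A scalar family $F_v=I_n(\phi_v)$, indexed by pixels or by frequencies and with $n\ge1$ fixed, is \emph{diffuse} if
\begin{enumerate}
\item[(a)] its covariance matrix has norm at most $N^{o(1)}$, and
\item[(b)] every flattening of every $\phi_v$ has operator norm at most $N^{-1/2+o(1)}$.
\end{enumerate}
Sums of boundedly many such families are also called diffuse, as are fields with diffuse components.
\end{definition}

Condition (b) is void for $n=1$. Thus $D$, $s$, $z$ and their conjugates are diffuse. For $n\ge2$ it is a quantitative form of the contraction criterion of Nualart and Peccati \cite{NP}. The polynomial approximation used below is in the spirit of \cite{BLM,DLS}.

\begin{lemma}\label{lem:diffuse}
Let $F^1,\dots,F^r$ be diffuse scalar families, with $r$ fixed, and let $c_v$ be numbers with $|c_v|\le N^{o(1)}$.
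\begin{enumerate}
\item[(i)] Up to $N^{-1/2+o(1)}$ in each $L^p$, a product $F^1_{v_1}\cdots F^r_{v_r}$ obeys Wick's formula. That is, it equals the sum over partial matchings of the factors of the product of the expectations of the matched pairs, times the Wick product of the unmatched factors. Consequently, to the same accuracy, the joint moments are Gaussian, and Hermite polynomials in the factors, formed with their own covariance, equal Wick products.
\item[(ii)] The family $H_v=c_v\wick{F^1_v\cdots F_v^r}$ has covariance norm at most $N^{o(1)}$. If $\Psi_v$ is a polynomial of bounded degree in $F^1_v,\dots,F^r_v$ with coefficients at most $N^{o(1)}$, then $N^{-1}\sum_v(\Psi_v-\E\Psi_v)\to0$ in probability.
\item[(iii)] If $r\ge2$, then $UH$ and $U^HH$ are diffuse.
\item[(iv)] Let $\zeta$ be $D$ or $z$, and let $F$ be a diffuse field with $\E\|F\|^2=\mathcal O(N)$. Let $A$ be a bounded measurable function on $\C^2$ whose values are real-linear maps defined on $\C^2$. For each $\eta>0$ there is a polynomial $A'$, with the same Gaussian mean as $A$ and within $\eta$ of it in $L^4$, such that
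\[
\E\sum_v|(A-A')(\zeta_v)F_v|^2\le\eta N .
\]
If that mean is zero and $F$ is uncorrelated with the real and imaginary parts of the masks, then $A'(\zeta_v)F_v$ is, up to $o(1)$ in $L^2$, a sum of Wick products with at least two diffuse factors.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:diffuse}. \end{proof}

\subsubsection{State Evolution}

Three operations preserve the law of the masks: multiplying one mask by a constant phase, exchanging the two masks, and multiplying both by a character of the pixel group. We call a pixel field \emph{covariant} if it transforms under them as $s$ does, and a frequency field covariant if it transforms as $z$ does. A \emph{noise field} is a covariant diffuse field all of whose chaos components have degree at least two.

A noise field $\xi$ is uncorrelated with the masks. The first two symmetries give $\E\xi_v\xi_v^T=0$ and make $\E\xi_v\xi_v^H$ a multiple of $I_2$. The third symmetry shifts frequencies. So for a frequency noise field, the law of $(z_m,\xi_m)$ does not depend on $m$.

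\begin{definition}[Noise Level]\label{def:level}
A random pixel field $y$ has \emph{noise level} $\tau>0$ if for every $\eta>0$ there is a noise field $\xi$ such that, for all large $N$,
\[
\E\|\xi\|^2=2N\tau,\qquad \Pb\big(\|y-s-\xi\|>\eta\sqrt N\big)\le\eta .
\]
\end{definition}

It suffices to match $\E\|\xi\|^2/2N$ with $\tau$ to arbitrary accuracy, since $\xi$ can then be rescaled.

\begin{lemma}[Initialization]\label{lem:init}
There is a random phase $\theta$ such that $e^{\ii\theta}y^0$ has noise level $7/2$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:init}. \end{proof}

\begin{lemma}[One Iteration]\label{lem:step}
We have $\kappa\to1$ in probability. If $y$ has noise level $\tau$, then $y^+$, computed with $d/\kappa$, has noise level $\tau^+$. Moreover, in probability,
\[
\frac1N\|y-s\|^2\to2\tau,\qquad \frac1N\sum_j\Big|\frac{D_j^Hy_j}{\rho_j+\tau}-x_j\Big|^2\to\E\frac{\tau}{\rho+\tau}.
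\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:step}. \end{proof}

The iteration \eqref{eq:iter} commutes with multiplication of $y$ by a phase. By Lemmas~\ref{lem:init} and \ref{lem:step} and induction, $e^{\ii\theta}y^t$ has noise level $\tau_t$ for every fixed $t$. Therefore, in probability,
\[
\frac1N\|e^{\ii\theta}\hat x^t-x\|^2\to\E\frac{\tau_t}{\rho+\tau_t}<\tau_t\,\E\frac1\rho=\tau_t .
\]
Together with Lemma~\ref{lem:scalar}(i), this proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:pf2}

Here $\Mc$ is regarded as a real space with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Split the derivative $J_s$ on $\Mc$ into its coded part $J$ and its additional part $J'$. The first lemma says that $J$ has few weak directions. The second says that $J'$ controls them.

\begin{lemma}\label{lem:small}
There is an absolute constant $C$ such that, for every fixed $\beta\in(0,1)$, the expected number of singular values of $J$ below $\beta^2$ is at most $C\beta N+o(N)$.
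\end{lemma}
\begin{proof} See Appendix~\ref{app:small}. \end{proof}

\begin{lemma}\label{lem:sharp}
There is $\mu=\mu(\epsilon)\in(0,1)$ such that for large $N$, with probability at least $1-\epsilon/2$,
\[
\|Jh\|_1+\|J'h\|_1\ge\mu\sqrt N\|h\|\qquad\text{for all }h\in\Mc\text{ with }h\perp\ii s .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

With probability tending to one, the matrices with rows $a_m^H$ and $b_m^H$ have norm at most $3$, and $\|s\|\le2\sqrt N$. The Cauchy--Schwarz inequality then gives an absolute constant $C_0\ge1$ such that, for all $w$ and $h$,
\begin{equation}\label{eq:quad}
\|R(w+h)-R(w)-J_wh\|_1\le C_0\|h\|^2,\qquad \|J_wh\|_1\le C_0\|w\|\|h\| .
\end{equation}

Suppose that $0<\dist(w_n,s)\le\mu\sqrt N/(5C_0)$. After a global rotation we may assume that the closest solution is $s$. Then $h=w_n-s$ is orthogonal to $\ii s$. Lemma~\ref{lem:sharp} and \eqref{eq:quad} give
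\[
f(w_n)\ge\tfrac45\mu\sqrt N\|h\|\ge4C_0\|h\|^2 .
\]
Expanding at $w_n$ instead gives
\[
0=f(s)\ge f(w_n)-\mathrm{Re}\langle\gamma_n,h\rangle-C_0\|h\|^2 .
\]
So $\mathrm{Re}\langle\gamma_n,h\rangle\ge\frac34f(w_n)$. Also $\|\gamma_n\|\le3C_0\sqrt N$ by \eqref{eq:quad}. Hence
\[
\|w_{n+1}-s\|^2\le\|h\|^2-\frac{f(w_n)^2}{2\|\gamma_n\|^2}\le\Big(1-\frac{\mu^2}{30C_0^2}\Big)\|h\|^2 .
\]
Finally, Lemma~\ref{lem:step} gives $\dist^2(w_0,s)\le3\tau_tN$ with probability tending to one. Choose $t$ with $3\tau_t\le(\mu/5C_0)^2$. Induction on $n$ proves Theorem~\ref{thm:exact}. \qed

\section{Conclusion}\label{sec:conc}

One noiseless cross-correlation pattern between two Gaussian-coded Fourier receivers determines a spread signal to any fixed accuracy, in nearly linear time and with no oversampling. An arbitrarily small proportion of additional dense measurements makes the recovery exact. Our proofs leave open exact recovery from coded patterns alone, the behavior of the initialization under noise, and the case of masks of constant modulus.

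\appendix
\section{Derivations}\label{app:A}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

(i) Since $\E\rho=2$, strict concavity gives $\varphi(\tau)<2/(2+\tau)$, that is, $\vartheta(\tau)<1/(1+\tau)$. Hence $0<\lambda<\tau/(1+\tau)$, and so $\lambda/q<\tau$. As $\vartheta$ is strictly decreasing,
\[
\frac{\tau^+}{\tau}=\frac{\vartheta(\tau)}{\vartheta(\lambda/q)}<1 .
\]
The map $\tau\mapsto\tau^+$ is continuous, so the decreasing sequence $\tau_t$ cannot have a positive limit.

(ii) Write $\varphi=\varphi(\tau)$. The matrix $(2-\varphi)P$ has eigenvalue $2\rho/(\rho+\tau)-\varphi$ on $D$ and eigenvalue $-\varphi$ on $D^\perp$. Thus $\E\tr P=0$, and $\E P=0$ by unitary invariance. Using $\E[\rho^2/(\rho+\tau)]=2-\tau\varphi$, we get
\[
\E D^HPD=\frac{4-2\tau\varphi-2\varphi}{2-\varphi}=2q,
\]
\[
\E|PD|^2+\tau\,\E\|P\|_F^2=\frac{4(2-\tau\varphi)-8\varphi+2(1+\tau)\varphi^2}{(2-\varphi)^2}=2q .
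\]

(iii) The vectors $\omega$ and $e=z-\omega$ are independent, with laws $\mathcal{CN}(0,qI_2)$ and $\mathcal{CN}(0,\lambda I_2)$. The residual is $\delta=e_1\overline{\omega_2}+\omega_1\overline{e_2}+e_1\overline{e_2}$. Therefore
\[
\E[Q\mid\omega]=0,\qquad \E[e^HQ\mid\omega]=\E[\,|Q|^2\mid\omega]=\frac{\lambda|\omega|^2}{|\omega|^2+\lambda}.
\]
The last expression has mean $\lambda\psi$, because $|\omega|^2$ has the law of $q\rho$.

Now $\Phi=\frac2\psi Q-e$. By the phase symmetries, the only coordinates that can correlate with $\Phi_a$ are $\omega_a$ and $e_a$, and $\E\Phi=0$. Both correlations vanish by the display above and the exchange symmetry. Finally, $\E|\Phi|^2=4\lambda/\psi-2\lambda=2\tau^+$. \qed

\subsection{The Sample Size Required by the Isometry Condition}\label{app:rip}

Suppose that $1-\delta\le\sum_{m\le M}|a_m^Hx|^2|b_m^Hx|^2\le1+\delta$ for all unit vectors $x$. Take $x$ along $a_m/\|a_m\|+e^{\ii\theta}b_m/\|b_m\|$, with $\theta$ chosen so that the two summands have nonnegative inner product. This gives $\|a_m\|^2\|b_m\|^2\le4(1+\delta)$. The average of the $m$th term over the unit sphere is at most $2\|a_m\|^2\|b_m\|^2/(N(N+1))$. Hence
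\[
M\ge\frac{1-\delta}{8(1+\delta)}\,N(N+1).
\]

\section{Lemmas for Theorem \ref{thm:main}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:diffuse}}\label{app:diffuse}

By linearity we may assume that $F^i_v=I_{n_i}(\phi^i_v)$. Condition (a) gives $\|\phi_v^i\|\le N^{o(1)}$.

(i) Consider a term of the product formula. Suppose that two factors are joined by a positive number of pairs that is smaller than the degree of one of them. Contracting these two first applies a flattening of one tensor to the other, so the result has norm at most $N^{-1/2+o(1)}$. Contracting the remaining factors one at a time multiplies the norm by at most $N^{o(1)}$. In all other terms, joined factors are completely contracted with each other. These terms add up to Wick's formula. Taking expectations gives the statement on moments, and inverting the formula gives the statement on Hermite polynomials.

(ii) The Gram matrix of the tensors $\phi^1_v\otimes\dots\otimes\phi^r_v$ is the entrywise product of the Gram matrices of the factors. By Schur's inequality its norm is at most $N^{o(1)}$. Symmetrization does not increase this norm. In particular, $\sum_vH_v$ has variance at most $N^{1+o(1)}$. By (i), $\Psi_v-\E\Psi_v$ is a bounded sum of such terms $H_v$, up to $o(1)$ in $L^2$.

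(iii) Condition (a) follows from (ii). For (b) it suffices to bound every flattening of the unsymmetrized tensor $\sum_vU_{v'v}c_v\,\phi_v^1\otimes\dots\otimes\phi^r_v$. Such a flattening has the form
\[
\sum_vU_{v'v}c_v\,(\alpha_v\beta_v^T)\otimes S_v .
\]
Here $\alpha_v$ and $\beta_v$ collect the factors that lie entirely on the left and entirely on the right, and $S_v$ collects the $\sigma$ factors that are split. Thus $\|S_v\|\le N^{-\sigma/2+o(1)}$. If $\alpha_v$ contains a factor, the matrix with columns $\alpha_v$ has norm at most $N^{o(1)}$ by the argument in (ii). The same holds for $\beta_v$. Up to a factor $N^{o(1)}$, the flattening is therefore bounded as follows.
\begin{itemize}
\item If both $\alpha_v$ and $\beta_v$ contain a factor, it is bounded by $\max_v|U_{v'v}|\,\|S_v\|$.
\item If exactly one does, then $\sigma\ge1$, and it is bounded by $(\sum_v|U_{v'v}|^2\|S_v\|^2)^{1/2}$.
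\item If neither does, then $\sigma=r\ge2$, and it is bounded by $\sum_v|U_{v'v}|\,\|S_v\|$.
\end{itemize}
Since $|U_{v'v}|=N^{-1/2}$, each bound is at most $N^{-1/2+o(1)}$. The proof for $U^H$ is the same.

(iv) Approximate $A$ by a polynomial in $L^4$ and correct the mean. By H\"older's inequality and equivalence of norms,
\[
\E|(A-A')(\zeta_v)F_v|^2\le C\|A-A'\|_{L^4}^2\,\E|F_v|^2,
\]
where $C$ depends only on the degree of $F$. For the last claim, expand $A'$ in Hermite polynomials of positive degree and apply (i). No matching between $F_v$ and $\zeta_v$ contributes. \qed

\subsection{Proof of Lemma \ref{lem:init}}\label{app:init}

We show that $2^{-k}Y$ is close to a rank-1 matrix in Frobenius norm. Moment bounds for walks of logarithmic length are familiar from community detection \cite{BoLM,HS}. Here the weights at pixels and at frequencies are functions of the same Gaussian variables, so the count is different.

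\paragraph{Step 1: The main term.}
Write $Y=X_0X_1\cdots X_{2k}$, where the even \emph{letters} are $T$ and the odd ones are $W$. Each letter sits at a \emph{site}, which is labeled by a frequency for $T$ and by a pixel for $W$. Its $(a,b)$ entry is the Wick product of a left \emph{leg}, $z_a$ or $D_a$, and a right leg, $\overline{z_b}$ or $\overline{D_b}$. For $T$ only $a\ne b$ occurs. Consecutive letters are joined by a \emph{bond}. It carries a receiver index and the factor $U_{mj}$ if $T$ is on the left, or $\overline{U_{mj}}$ if $W$ is on the left.

A left leg can be paired only with a right leg that has the same receiver index. The weights are
\begin{equation}\label{eq:cov}
\E D_{aj}\overline{D_{aj'}}=\mathbf 1_{j=j'},\qquad \E z_{am}\overline{D_{aj}}=U_{mj}x_j,\qquad \E z_{am}\overline{z_{am'}}=\sum_lU_{ml}|x_l|^2\overline{U_{m'l}},
\end{equation}
and their conjugates. The product formula gives $Y=\sum_\pi Y_\pi$. Here $\pi$ is a partial pairing of legs of different letters, and the unpaired legs form a Wick product.

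Call a bond \emph{tied} if its two adjacent legs are paired. Let $\pi_{p,p'}$ tie all bonds between $X_p$ and $X_{2k-p'}$ and pair nothing else. A tied bond contributes $x_j/N$ or $\overline{x_j}/N$, and the label of each interior letter sums to $N$. If the tied block contains $w\ge1$ letters $W$, its inner receiver indices can be chosen in $2^{w-1}$ ways. So the block equals $2^wss^H/2N$. For fixed $L$ and large $N$ we obtain
\[
\sum_{p,p'\le L}Y_{\pi_{p,p'}}=\frac{2^k}{2N}\wick{rr^H},\qquad r=\sum_{p=0}^L2^{-\lfloor p/2\rfloor}r_p,\qquad r_p=\wick{X_0\cdots X_{p-1}s}.
\]
Steps 2--6 prove that
\begin{equation}\label{eq:rankone}
\E\Big\|2^{-k}Y-\frac{\wick{rr^H}}{2N}\Big\|_F^2\le C2^{-L/2}+o(1),
\end{equation}
with an absolute constant $C$.

\paragraph{Step 2: Diagrams.}
The expression $\tr(YY^H)$ is a cyclic word on $4k$ sites. Two opposite sites, the \emph{junctions}, carry two letters each, one from each copy of $Y$. A \emph{diagram} is a complete pairing of the legs with no pair inside a letter. It contributes $\nu\cdot\val$ to the expectation. Here $\nu$ is the number of compatible choices of receiver indices, and $\val$ is the sum over labels.

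The left side of \eqref{eq:rankone} is $4^{-k}$ times the sum over those diagrams whose restriction to neither copy is a $\pi_{p,p'}$ with $p,p'\le L$.

Expand each pairing of two frequency legs over an auxiliary pixel $l$, as in \eqref{eq:cov}. Summing over the label of a frequency site then gives $N$ times the indicator of a linear equation in pixel labels. The signal enters only through factors $|x_l|^2$ and $|x_j|^2$, because each set of identified pixel sites has equally many left and right legs paired with frequency legs. Hence $\val\ge0$, and $\val$ is monotone in these factors.

The receiver indices are determined by one initial index together with one bit for each of the $2k$ letters $W$, recording whether its two indices agree. Call two letters $W$ \emph{coupled} if their four legs are paired among themselves. Coupled letters have the same bit. So
\begin{equation}\label{eq:nu}
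\nu\le2\cdot4^k\,2^{-\#\{\text{coupled pairs}\}} .
\end{equation}

If the four legs of a junction are paired among themselves, their weight is $1$. By unitarity, summing over the label of the junction deletes it and fuses its two neighbors into a new junction. Repeat this as long as possible, say $p$ times at one end and $p'$ times at the other.

Exactly one diagram collapses completely. It has $\val=N$ and $\nu\le2^{k+1}$, so it contributes $o(4^k)$, since $2^k\ge N^2$. In every other diagram we are left with a shorter cycle, called the \emph{walk}, in which both junctions have legs paired elsewhere.

\paragraph{Step 3: The graph of a diagram.}
Identify sites of the same kind whenever they are joined by a pairing. The classes are the vertices of a connected bipartite directed multigraph $(V,E)$. Its edges are the bonds, directed along the walk, and the pairings between a pixel leg and a frequency leg, directed from the left leg to the right leg. An edge from $m$ to $j$ carries $U_{mj}$, and an edge from $j$ to $m$ carries $\overline{U_{mj}}$.

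Every vertex has equal in-degree and out-degree. Its degree is at least $4$, because a single site has two bonds and at least two such pairings, while two sites have four bonds.

Let $B$ be the signed adjacency matrix, with rows indexed by frequency vertices and columns by pixel vertices. Call a vertex \emph{regular} if it has degree $4$ and its row or column of $B$ is zero. Let $g$ be the total degree of the irregular vertices. For the signal $x\equiv1$, the value of the diagram is
\[
\val_1=N^{|V|-|E|/2}\,\Pb(B\mathbf j=0),
\]
where $\mathbf j$ is a uniformly random labeling of the pixel vertices. We claim that, for large $N$ and an absolute constant $c>0$,
\begin{equation}\label{eq:val1}
\val_1\le N^{-cg}.
\end{equation}

Put $h=\sum_{v\in V}(\deg v-4)$, so that $|V|-|E|/2=-h/4$. The vertices of degree at least $6$ have total degree at most $3h$. Let $g_4$ be the number of irregular vertices of degree $4$.

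Consider the graph formed by the nonzero entries of $B$ between vertices of degree $4$. It has maximum degree at most $4$ and at least $(g_4-3h)_+/2$ edges. A greedy choice yields an induced matching with $\ell\ge(g_4-3h)_+/50$ edges. This is a diagonal $\ell\times\ell$ submatrix of $B$ with nonzero diagonal entries of size at most $4$. An equation $bj=j'$ with $1\le|b|\le4$ has at most $64$ solutions $j$ in the pixel group. Conditioning on all other labels, we get $\Pb(B\mathbf j=0)\le(64/N)^\ell$. Since $g\le15h+4(g_4-3h)_+$, the claim follows.

\paragraph{Step 4: Counting diagrams.}
Mark the irregular vertices and the vertices that contain a junction. Their total degree is at most $g+8$, and they carry $\mathcal O(g+1)$ legs. The edges at an unmarked vertex form two antiparallel pairs. So the unmarked vertices form $\mathcal O(g+1)$ \emph{chains}, which are paths of antiparallel pairs with both ends attached to marked vertices.

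The walk uses each directed edge at most once. It therefore enters a chain at most once from each end. After entering, it either crosses the chain or turns back exactly once. This leaves two types of chain.
\begin{enumerate}
\item[I.] The walk crosses once and does not visit the chain otherwise. Every vertex consists of one site.
\item[II.] The walk crosses twice, or only turns back. Apart from at most two turning points, every vertex consists of two sites whose legs are paired with each other, and both sites are adjacent to both neighbors of the vertex.
\end{enumerate}
The length of a chain, together with the kind and the first and last site of each visit, determines which sites make up each of its vertices. It also determines which edges are pairings, and hence all pairings within the chain.

A diagram is thus specified by $p$, $p'$, these data, and the list of legs at marked vertices with their partners. Consequently,
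\begin{equation}\label{eq:count}
\#\{\text{diagrams with a given }g\}\le(Ck)^{C(g+1)} .
\end{equation}

\paragraph{Step 5: Restoring the signal.}
We claim that
\begin{equation}\label{eq:weights}
\val\le K^{C(g+1)}\val_1 .
\end{equation}
By monotonicity, we bound by $K^2$ each of the $\mathcal O(g+1)$ factors $|x_j|^2$ or $|x_l|^2$ that belong to marked vertices. Relative to the case $x\equiv1$, two kinds of weight remain. An unmarked pixel vertex with one site and label $j$ has weight $|x_j|^2$. An unmarked frequency vertex with two sites has weight
\[
\Lambda(j-j'),\qquad \Lambda(i)=\frac1N\sum_l|x_l|^2|x_{l+i}|^2,
\]
where $j,j'$ are the labels adjacent to one of its sites. The functions $|x|^2$ and $\Lambda$ both have average $1$ and maximum at most $K^2$.

Labels of unmarked pixel vertices do not occur in $B\mathbf j=0$, so we can average over them freely, one chain at a time. A chain of type I averages to $1$. In a chain of type II, bound the weights at the turning points and at one end by $K^2$ each. The other weights are factors $\Lambda$ between consecutive labels along paths that have a free end. Averaging successively from that end gives $1$. This proves \eqref{eq:weights}.

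\paragraph{Step 6: Summation.}
Since $k$ and $K$ are $N^{o(1)}$, the bounds \eqref{eq:nu}--\eqref{eq:weights} show that the diagrams with $g\ge1$ contribute at most
\[
2\cdot4^k\sum_{g\ge1}(CkK)^{C(g+1)}N^{-cg}=o(4^k).
\]

If $g=0$, the graph is a cycle of antiparallel pairs. The net number of times the walk crosses a pair is the same for all pairs, and is $0$ or $\pm1$.

If it is $0$, the chains are of type II, so all but $\mathcal O(1)$ letters $W$ are coupled. These diagrams contribute at most $(CkK)^C2^k=o(4^k)$.

If it is $\pm1$, every vertex is a single site, and every bond of the walk is antiparallel to a pairing. Then $\val=1$. Given $p$ and $p'$, the only freedom is which of two possible pairs is internal to each junction. So there are at most four such diagrams, and each has $\nu\le C4^k2^{-(p+p')/2}$ by \eqref{eq:nu}. At a junction, one choice ties the two adjacent bonds. The other pairs the letter of each copy with the neighboring letter of the other copy. Hence, if $p,p'<L$, the restriction to the first copy is $\pi_{p+i,p'+i'}$ for some $i,i'\in\{0,1\}$, and the diagram is excluded from the sum. The remaining diagrams contribute at most $C4^k2^{-L/2}$. This proves \eqref{eq:rankone}.

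\paragraph{Step 7: The noise level.}
We have $r_0=s$. For $p\ge1$, repeated use of Lemma~\ref{lem:diffuse}(iii) shows that $r_p$ is a noise field of degree $2p+1$. Fields with different $p$ are orthogonal.

Call $\E\|F\|^2/2N$ the power of a field $F$. The transform of $\wick{Ts}$ has components $z_a(|z_b|^2-1)$ with $b\ne a$, so $\wick{Ts}$ has power $1$. The field $\wick{Ws}=((\rho_j-3)s_j)_j$ has power $\frac12\E[\rho(\rho-3)^2]=3$. The $2\times2$ blocks of $T$ and $W$ have mean squares $I$ and $2I$. By Lemma~\ref{lem:diffuse}(i), Wick multiplication of a noise field by $T$ therefore preserves its power, and by $W$ doubles it, up to $o(1)$. So as $N\to\infty$ and then $L\to\infty$, the power of $r-s$ tends to
\[
\sum_{i\ge0}4^{-i}\,2^i+\sum_{i\ge1}4^{-i}\cdot3\cdot2^{i-1}=\frac72 .
\]
By Lemma~\ref{lem:diffuse}(ii), $\|r\|^2/N\to9$ in probability in the same iterated limit.

By Lemma~\ref{lem:diffuse}(i), $rr^H-\wick{rr^H}$ differs from $\E rr^H$ by $N^{-1/2+o(1)}$ per entry in $L^2$, and $\|\E rr^H\|\le N^{o(1)}$. Hence \eqref{eq:rankone} also holds with $rr^H$ in place of $\wick{rr^H}$. It follows that
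\[
2^{-k}Yu=\frac{\|r\|^2}{2N}\cdot\frac{r^Hu}{\|r\|}\cdot\frac{r}{\|r\|}+\Delta,\qquad \E\|\Delta\|^2\le C2^{-L/2}+o(1).
\]
The variable $r^Hu/\|r\|$ is standard complex Gaussian, so it is unlikely to be near zero. Therefore $\dist(y^0,r)/\sqrt N\to0$ in probability in the iterated limit.

Choose $\theta$ so that $s^He^{\ii\theta}y^0\ge0$. This choice does not depend on $L$. Since $s^Hr/2N\to1$ in probability, we get $\|e^{\ii\theta}y^0-r\|/\sqrt N\to0$ in the same sense. \qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

Since $\E|d_m|^2=1$, Lemma~\ref{lem:diffuse}(ii) gives $\kappa\to1$. Applied to the fields $\xi$ of Definition~\ref{def:level}, it also gives $N^{-1}\|y-s\|^2\to2\tau$.

Below, an error is called \emph{small} if its norm divided by $\sqrt N$ can be made less than any given number, with probability as close to one as we wish, for large $N$. The approximations are chosen in the order in which they appear, and $N$ is chosen last.

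\emph{Pixel step.} The matrices $P(D_j)$ are uniformly bounded, so replacing $y$ by $s+\xi$ causes a small error. So does replacing $P$ by a centered polynomial $P'$ from Lemma~\ref{lem:diffuse}(iv). By averaging over the unitary group of $\C^2$, which does not increase the $L^4$ error, we may assume that $P'(OD)=OP'(D)O^H$ for all unitary $O$. Put $q'=\frac12\E D^HP'(D)D$. Then
\[
P'(D_j)(s_j+\xi_j)=q's_j+x_j\big(P'(D_j)D_j-q'D_j\big)+P'(D_j)\xi_j .
\]
The polynomial in parentheses has no Hermite component of degree $0$ or $1$. By Lemma~\ref{lem:diffuse}(iii) and (iv), the transform of the last two terms is a noise field, up to a small error. By Lemma~\ref{lem:diffuse}(i),
\[
\frac1N\sum_j\E|P'(D_j)(s_j+\xi_j)|^2=\E|P'D|^2+\tau\,\E\|P'\|_F^2+o(1).
\]
Only the averages of $|x_j|^2$ and $\E|\xi_j|^2$ enter here, although both may vary with $j$.

By Lemma~\ref{lem:scalar}(ii), the right side is close to $2q$, and $q'$ is close to $q$. The noise field therefore has power close to $q-q^2=q\lambda$. After rescaling it, we have
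\begin{equation}\label{eq:omega}
\omega=qz+\xi'+\text{small error},
\end{equation}
where $\xi'$ is a frequency noise field. By the shift symmetry, $\E\xi'_m\xi_m'^H=q\lambda I_2$ for every $m$.

\emph{Frequency step.} The function $\omega/(|\omega|^2+\lambda)$ is bounded and Lipschitz. The functions $\omega_a|\omega_b|^2/(|\omega|^2+\lambda)$ are Lipschitz. Hence
\[
|Q(\omega,d)-Q(\tilde\omega,\tilde d)|\le C\big(|\omega-\tilde\omega|+|d-\tilde d|+|d|\min(1,|\omega-\tilde\omega|)\big).
\]
Moreover,
\[
\sum_m|d_m|^2\min(1,|\omega_m-\tilde\omega_m|)^2\le\|d\|_4^2\,\|\omega-\tilde\omega\|,\qquad \E\|d\|_4^4=4N .
\]
So dropping the error in \eqref{eq:omega} and replacing $\kappa$ by $1$ cause small errors. Thus
\[
Uy^+=z+\big(\Phi(z_m,\xi'_m)\big)_m+\text{small error}.
\]

The law of $(z_m,\xi_m')$ does not depend on $m$. By Lemma~\ref{lem:diffuse}(i) it converges, with all moments, to the Gaussian law of Lemma~\ref{lem:scalar}(iii). The function $\Phi$ is continuous and of polynomial growth. So truncating its Hermite expansion at a large fixed degree causes a small error. The truncation has the same symmetries as $\Phi$, and it has no terms of degree $0$ or $1$.

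By Lemma~\ref{lem:diffuse}(i) and (iii), applying $U^H$ to the truncated field gives a noise field, up to a small error. Its power is close to $\frac12\E|\Phi|^2=\tau^+$. Hence $y^+$ has noise level $\tau^+$.

\emph{The estimate.} Replace $y$ by $s+\xi$, and replace the bounded function $D^H/(|D|^2+\tau)$ by a polynomial, as in Lemma~\ref{lem:diffuse}(iv). By parts (i) and (ii) of that lemma, the limit may be computed as if $\xi_j$ were independent of $D_j$. The error at pixel $j$ is $(D_j^H\xi_j-\tau x_j)/(\rho_j+\tau)$. Its average square therefore tends to
\[
\E\frac{\rho\tau+\tau^2}{(\rho+\tau)^2}=\E\frac\tau{\rho+\tau}.
\]
This completes the proof. \qed

\section{Lemmas for Theorem \ref{thm:exact}}\label{app:C}

\subsection{Proof of Lemma \ref{lem:small}}\label{app:small}

For $e\in\C^2$ put
\[
\delta_m(e)=e_1\overline{z_{2m}}+z_{1m}\overline{e_2},\qquad \Pi_me=\frac{\big(z_{2m}\delta_m(e),\ z_{1m}\overline{\delta_m(e)}\big)^T}{|z_m|^2}.
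\]
The map $\Pi_m$ is a real-linear orthogonal projection with mean $I/2$. Also $(Jh)_m=\delta_m((Uh)_m)$, and so
\begin{equation}\label{eq:JPi}
|(Jh)_m|=|z_m|\,|\Pi_m(Uh)_m| .
\end{equation}
Write $\Pi=\bigoplus_m\Pi_m$, and consider the real orthogonal map
\[
O=U^H(I-2\Pi)U\,(2\Pi_{\Mc}-I).
\]
The blocks $I-2\Pi_m$ and $2D_jD_j^H/\rho_j-I$ are bounded functions of $z_m$ and of $D_j$, with mean zero.

Adjoin to the Gaussian space an independent field $u'\sim\mathcal{CN}(0,I_{2N})$. It is diffuse and uncorrelated with the masks. Fix $n\ge1$, and apply Lemma~\ref{lem:diffuse}(iv) and (iii) $2n$ times. Since all the maps are isometries, the errors do not grow. So $O^nu'$ can be approximated, with mean square error an arbitrarily small multiple of $N$, by a diffuse field with no component in the first chaos. Such a field is orthogonal to $u'$. Hence
\[
\E\tr O^n=2\,\E\,\mathrm{Re}\langle u',O^nu'\rangle=o(N).
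\]
The expected spectral distribution of $O$ therefore tends to the uniform law on the unit circle.

If $h\in\Mc$, then $\|(O-I)h\|=2\|\Pi Uh\|$. So the number of singular values of $\Pi U|_{\Mc}$ below $\beta$ is at most the number of eigenvalues of $O$ within $2\beta$ of $1$. The expectation of this number is at most $C\beta N+o(N)$.

The expected number of frequencies with $|z_m|<\beta$ is at most $\beta^4N$. By \eqref{eq:JPi}, each of them adds at most two singular values of $J$ below $\beta^2$. \qed

\subsection{Proof of Lemma \ref{lem:sharp}}\label{app:sharp}

Let $\eta>0$ be a small number, to be chosen in terms of $\epsilon$. By Lemma~\ref{lem:small} and Markov's inequality, there is $c_0=c_0(\epsilon,\eta)>0$ such that, with probability at least $1-\epsilon/4$, the map $J$ has at most $\eta N$ singular values below $c_0$.

Put $s'=(s_1,-s_2)$. By Chebyshev's inequality, with probability tending to one,
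\[
\|s_a\|^2=(1+o(1))N,\qquad \|s'-\Pi_{\Mc}s'\|^2=\sum_j\frac{4|x_j|^2|D_{1j}D_{2j}|^2}{\rho_j}=\Big(\frac43+o(1)\Big)N .
\]
Fix masks with these properties.

\emph{Weak directions of $J$.} For a set $S$ of $\lceil\eta N\rceil$ frequencies, delete the rows $S$ from $J$. Let $\Vc_S\subset\Mc$ be the span of the right singular vectors of the resulting map with singular value below $c_0$, including its kernel. By interlacing, $\dim\Vc_S\le4\eta N$. Also $\ii s\in\Vc_S$.

Given $h\in\Mc$, let $S$ index the largest entries of $Jh$. The remaining entries have $\ell_2$ norm at most $\|Jh\|_1/\sqrt{\eta N}$. So the projection $h_0$ of $h$ onto $\Vc_S$ satisfies
\begin{equation}\label{eq:near}
\|h-h_0\|\le\frac{\|Jh\|_1}{c_0\sqrt{\eta N}} .
\end{equation}
If $h\perp\ii s$, then $h_0\perp\ii s$.

\emph{The additional measurements on one direction.} Fix a unit vector $h=(h_1,h_2)\in\Mc$ with $h\perp\ii s$. Then $(J'h)_m=a_m^HZb_m$, where $Z=h_1s_2^H+s_1h_2^H$. Write $h_a=\alpha_as_a+h_a^\perp$ with $s_a^Hh_a^\perp=0$. Then
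\[
\|Z\|_F^2=|\alpha_1+\overline{\alpha_2}|^2\|s_1\|^2\|s_2\|^2+\|h_1^\perp\|^2\|s_2\|^2+\|h_2^\perp\|^2\|s_1\|^2 .
\]
Hence $h=\alpha\,\ii s+\alpha's'+e$ for some real $\alpha,\alpha'$, with $\|e\|\le C\|Z\|_F/\sqrt N$.

Projecting onto $\Mc^\perp$ gives $|\alpha'|\sqrt N\le C\|e\|$. Taking the inner product with $\ii s$ gives $|\alpha|\sqrt N\le C\|e\|$. So $\|Z\|_F\ge c\sqrt N$.

The variable $a_m^HZb_m$ is a Gaussian polynomial of degree two with second moment $\|Z\|_F^2/N^2$. By the Paley--Zygmund inequality, its modulus exceeds $c/\sqrt N$ with probability at least $c$. By the Chernoff bound, $\|J'h\|_1\ge c\epsilon\sqrt N$ with probability at least $1-e^{-c\epsilon N}$. These constants are absolute.

\emph{Union bound.} As in \eqref{eq:quad}, with probability tending to one we have $\|J'h\|_1\le C\sqrt N\|h\|$ for all $h$. For each $S$, take a net of the unit sphere of $\Vc_S\cap(\ii s)^\perp$, with mesh a small multiple of $\epsilon$. Together these nets have at most
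\[
\binom N{\lceil\eta N\rceil}(C/\epsilon)^{4\eta N}\le e^{c\epsilon N/2}
\]
points, provided that $\eta$ is small in terms of $\epsilon$. So with probability tending to one,
\[
\|J'h_0\|_1\ge c'\epsilon\sqrt N\|h_0\|\qquad\text{for all $S$ and all }h_0\in\Vc_S\cap(\ii s)^\perp .
\]
For a general $h\in\Mc$ with $h\perp\ii s$, this gives
\[
\|J'h\|_1\ge c'\epsilon\sqrt N\|h\|-C\sqrt N\|h-h_0\| .
\]
By \eqref{eq:near}, the last term is at most $C\|Jh\|_1/(c_0\sqrt\eta)$. This proves the lemma. \qed

\end{document}
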